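\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\intg}{\mathbb{Z}}
\newcommand{\sk}{\mathfrak{s}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\theoremstyle{definition}
\newtheorem{Def}[lemma]{Definition}
\newtheorem{exams}[lemma]{Examples}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{rems}[lemma]{Remarks}

\title[Minimal models of forced symmetry breaking]{Minimal models of forced symmetry breaking: existence for finite groups and exponential rigidity for $S_k\times S_k$}
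\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How many saddle-node bifurcations are needed to replace a generic equivariant bifurcation when the symmetry is broken? Arjevani and Field answered this for the standard representation $\sk_k$ of $S_k$, where $C^2$-small perturbations attain a bound obtained by counting indices. They expected an extension to $\sk_k\boxtimes\sk_d$, and possibly to gradient families on every absolutely irreducible representation with quadratic equivariants. We show that the general answer changes exactly at $C^2$. For any finite group, and any generic bifurcation in dimension at least three with a branch of saddles, we give a formula for the least number of saddle-nodes and attain it by perturbations that are $C^2$-bounded and $C^{1,\alpha}$-small for all $\alpha<1$. On the other hand, for generic bifurcation on $\sk_k\boxtimes\sk_k$, with $k$ large and even, every $C^2$-small perturbation exceeds this number by at least $2^{(1-o(1))k^2}$. The excess comes in part from equilibria that every such perturbation creates in directions where the symmetric problem has none.
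\end{abstract}

\maketitle

\section{Introduction}

This article is about the least complicated way of breaking the symmetry of a generic steady-state bifurcation. The first part of the introduction describes the problem and what was known. The second part states the results and outlines the proofs.

\subsection{Motivation and background}
Let $(V,G)$ be an absolutely irreducible representation of a finite group. In a generic equivariant family $x'=\lambda x+F(x,\lambda)$, finitely many branches of hyperbolic equilibria meet at the origin when the trivial solution changes stability~\cite{Field1989,Field2007}. If the symmetry is only approximate, this single event is replaced by a sequence of ordinary bifurcations. Universal unfoldings describe the possibilities in low dimensions~\cite{GSS}, but they are not practical for large representations.

Arjevani and Field~\cite{AF} met the problem while studying how spurious minima are created in shallow neural networks. They proposed to look for a \emph{minimal model}: a local perturbation whose equilibria undergo only saddle-node bifurcations, and as few as possible. For the standard representation $\sk_k$ of $S_k$, the branches and their indices had been classified by Field and Richardson~\cite{FR}. Counting indices shows that at least
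\begin{equation}\label{eq:AF}
2^{k-1}-\binom{k-1}{[k/2]}
\end{equation}
saddle-nodes are needed, and the bound is attained in~\cite[\S4]{AF} by explicit $C^2$-small perturbations.

That construction relies on the special geometry of $\sk_k$, where every branch is axial and the equations can be solved on invariant planes. It is suggested in~\cite[\S\S4,5]{AF} that the methods likely extend to the external tensor products $\sk_k\boxtimes\sk_d$, and possibly to gradient families on all absolutely irreducible representations with quadratic equivariants. The tensor products are the natural next case: $\sk_k\boxtimes\sk_d$ is the largest component of the space of $k\times d$ weight matrices under row and column permutations. It is also the `dissensus' representation in the decision models of Franci \emph{et al.}~\cite{FGSBL}. We know of no later work on minimal models, for these representations or in general.

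There are two separate questions. Is the bound from counting indices always attained? If so, can it be attained by a small perturbation?

\subsection{Outline of paper and main results}
Section~\ref{sec:gen} contains the definitions. Let $N_j^+$ (resp.~$N_j^-$) be the number of forward (resp.~backward) branches of index $j$ of a generic family $f$, including the trivial branch. With $n=\dim V$, set
\begin{equation}\label{eq:mu}
q_i=\sum_{j=0}^{i}(-1)^{i-j}\,(N_j^+-N_j^-),\qquad \mu(f)=\sum_{i=0}^{n-1}|q_i|.
\end{equation}
A \emph{resolution} of $f$ is a family, equal to $f$ outside a neighbourhood of the bifurcation point, whose non-hyperbolic zeros in that neighbourhood are all saddle-nodes. A resolution has at least $\mu(f)$ saddle-nodes, and we call it a \emph{minimal model} if it has exactly $\mu(f)$. For $\sk_k$, $\mu(f)$ is the number~\eqref{eq:AF}. In Section~\ref{sec:flex} we answer the first question.

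\begin{thmA}
Let $(V,G)$ be an absolutely irreducible representation of a finite group, $\dim V\ge3$. Every generic family $f$ with a branch of saddles has minimal models. They can be chosen with arbitrarily small support, arbitrarily $C^{1,\alpha}$-close to $f$ for each $\alpha<1$, and with a uniform $C^2$ bound.
\end{thmA}

Gradient families always have a branch of saddles. No classification of the branches is needed for the proof. Our main result is that the $C^2$ bound cannot in general be improved to $C^2$-smallness, and that the failure is exponential in the dimension.

\begin{thmB}
Let $\eta>0$ and let $k$ be even and sufficiently large. For every generic family $f$ on $\sk_k\boxtimes\sk_k$, every resolution sufficiently $C^2$-close to $f$ has at least
\[
\mu(f)+2^{(1-\eta)k^2}
\]
saddle-node bifurcations. In particular, $f$ has no $C^2$-small minimal models.
\end{thmB}

So the extension expected in~\cite{AF} does not exist. To put the size of the excess in context, a quadratic system on this representation has at most $2^{(k-1)^2}$ isolated zeros. The theorem applies to gradient and non-gradient families, and no assumption is made about the symmetry or the form of the perturbation. Full statements are in Theorems~\ref{thm:flex} and~\ref{thm:rigid}.

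The mechanism behind Theorem~B is described for a general representation in Section~\ref{sec:folds}. Suppose the quadratic truncation of $f$ has a double ray of solutions. The cubic terms either split the ray into two branches or remove it. We show that for any $C^2$-small perturbation there is a scale at which the same decision is made by an \emph{affine} term, whose effect has mean zero on each group orbit. Unless that effect vanishes on the whole orbit, the two decisions disagree on some ray, and a saddle-node lies between the two scales. In Section~\ref{sec:tensor} we construct $2^{(1-o(1))k^2}$ double rays for $\sk_k\boxtimes\sk_k$ from regular $\pm1$ matrices with a repeated singular value, and show that no affine term escapes them.

The definitions and the idea of counting indices come from~\cite{AF}. Theorem~A applies classical obstruction theory, in the manner of the Pontryagin--Thom construction. Regular two-valued matrices already appear as bifurcating patterns in~\cite{FGSBL}. The analogous question for a single function, namely how few critical points a small deformation of a real singularity can have, is related to a problem of Teissier; see~\cite{GZ}.

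\section{Generic bifurcation and its resolutions}\label{sec:gen}

\subsection{Preliminaries and notation}
Throughout, $(V,G)$ is a non-trivial, absolutely irreducible, orthogonal representation of a finite group and $n=\dim V$. Families are $C^\infty$ maps $g:V\times\real\to V$. Points of $V\times\real$ are written $z=(x,\lambda)$, and $\|\cdot\|_{W,r}$ is the $C^r$ norm in $(x,\lambda)$ on a compact set $W$. The \emph{index} of a hyperbolic zero is the number of eigenvalues of $D_xg$ with negative real part. A \emph{saddle} is a hyperbolic zero of index different from $0$ and $n$.

Let $\mathcal V$ be the space of equivariant families
\[
f(x,\lambda)=\lambda x+F(x,\lambda),\qquad D_xF(0,\lambda)=0 .
\]
Equivariance gives $f(0,\lambda)=0$, so $f$ and $Df$ vanish at the origin.

\begin{Def}
A family $f\in\mathcal V$ is \emph{tame} if there is a box $W=D\times[-\rho,\rho]$, with $D$ a closed ball about $0\in V$, such that
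\begin{enumerate}
\item $f$ has no zeros on $\partial D\times[-\rho,\rho]$.
\item Every zero of $f$ in $W\smallsetminus\{0\}$ is hyperbolic and has $\lambda\ne0$.
\end{enumerate}
Such a box is \emph{admissible}.
\end{Def}

The zeros in $W\smallsetminus\{0\}$ then form finitely many curves over $(0,\rho]$ and $[-\rho,0)$, each of constant index and tending to the origin. These are the forward and backward \emph{branches} counted by $N_j^\pm$. There are arbitrarily small admissible boxes. By Field's stability theorem, the tame families contain a $C^\infty$-open and dense subset of $\mathcal V$ (\cite{Field1989}, \cite[Chap.~7]{Field2007}; see \cite[\S\S2.6,~3.4]{AF} for a summary).

\subsection{Resolutions and the index count}
A zero of a family $g$ is a \emph{saddle-node of type $i$} if
\begin{enumerate}
\item $D_xg$ has a simple eigenvalue $0$, has $i$ eigenvalues with negative real part, and has $n-1-i$ with positive real part.
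\item Neither $\partial_\lambda g$ nor $D_x^2g(h,h)$ lies in the image of $D_xg$, where $h$ spans the kernel.
\end{enumerate}
As $\lambda$ increases through a saddle-node of type $i$, a pair of zeros of indices $i,i+1$ either appears (a \emph{birth}) or disappears (a \emph{death}).

\begin{Def}
Let $f$ be tame and $W$ admissible. A \emph{resolution} of $f$ is a family $g$, not assumed equivariant, such that $g-f$ is supported in the interior of $W$ and every zero of $g$ in $W$ is hyperbolic or a saddle-node. A \emph{crossing curve} of $g$ is a curve of hyperbolic zeros in $W$ defined for all $\lambda\in[-\rho,\rho]$.
\end{Def}

As in~\cite{AF}, Hopf bifurcations are excluded by this definition.

\begin{lemma}\label{lem:count}
If a resolution of $f$ has $b_i$ births and $d_i$ deaths of type $i$ in $W$, then $b_i-d_i=q_i$. Hence its number of saddle-nodes is
\begin{equation}\label{eq:count}
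\mu(f)+2\sum_i\min(b_i,d_i).
\end{equation}
\end{lemma}
\begin{proof}
Follow the number of zeros of index $j$ from $\lambda=-\rho$ to $\lambda=\rho$. This gives $N_j^+-N_j^-=(b_j-d_j)+(b_{j-1}-d_{j-1})$, and so $b_i-d_i=q_i$. Finally, $b_i+d_i=|b_i-d_i|+2\min(b_i,d_i)$.
\end{proof}

\begin{Def}
A \emph{minimal model} for $f$ is a resolution with exactly $\mu(f)$ saddle-nodes in $W$. Equivalently, it does not have both a birth and a death of the same type.
\end{Def}

\begin{exams}
(1) For $\sk_k$, with the pitchforks taken supercritical when $k$ is even, the non-zero branch numbers are $N_j^+=\binom kj$ for $j\le k/2$ and $N^-_{k-1-j}=\binom kj$ for $j<k/2$ (\cite[\S16]{FR}, \cite[\S4.1]{AF}). Hence $|q_i|=\binom{k-1}{i}$ for $i<[k/2]$ and $|q_i|=\binom{k-1}{i+1}$ for $i\ge[k/2]$. The sum is~\eqref{eq:AF}.

(2) The exterior square of $\sk_k$, which also arises in the networks discussed in~\cite{AF}, consists of the skew $k\times k$ matrices with zero row sums. It has no quadratic equivariants. Let $k\ge5$ be odd and let $T(x)$ be the orthogonal projection of $[x_{ij}^3]$ on this space. The family $\lambda x-T(x)$ has no non-trivial backward branch, since $\langle T(x),x\rangle>0$ for $x\ne0$. The skew $\pm1$ matrix $u$ of any regular tournament gives a branch of sinks $\sqrt\lambda\,u$. Both facts persist for tame families with nearby $3$-jet. For these, $\mu(f)\ge q_{n-1}=N_n^+-1\ge2^{(1-o(1))k^2/2}$, by the enumeration of regular tournaments~\cite{McKay}.
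\end{exams}

\section{Existence of minimal models}\label{sec:flex}

\subsection{Statement of the theorem}
\begin{thm}\label{thm:flex}
Let $n\ge3$ and let $f\in\mathcal V$ be tame. Assume that $f$ has a branch of saddles or that $\mu(f)>0$. There is $C>0$ such that, for all small $\eps>0$, $f$ has a minimal model $\hat f$ satisfying
\begin{enumerate}
\item $\hat f(z)=f(z)$ if $\|z\|\ge2\eps$.
\item $\|\hat f-f\|_{W,1}\le C\eps$ and $\|\hat f-f\|_{W,2}\le C$.
\item $\hat f$ has $\sum_j\min(N_j^-,N_j^+)$ crossing curves, the largest number possible for a resolution.
\end{enumerate}
\end{thm}

\begin{rems}
(1) By interpolation, the $C^{1,\alpha}$ norm of $\hat f-f$ is $O(\eps^{1-\alpha})$.

(2) A tame gradient family has a branch of saddles. Otherwise no two indices are adjacent, and the Morse relations show that the critical groups at $0$ of the potential of $f(\cdot,0)$ are non-zero in degrees $0$ and $n$. The isolated critical point would then be both a local minimum and a local maximum~\cite[Chap.~8]{MW}.

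(3) For $\sk_k$, statement (3) gives more crossing curves than the $\binom{k-1}{[k/2]}$ of~\cite{AF}. In the models constructed there, all deaths precede all births. Here the order is reversed, so the bound on crossing curves in~\cite[\S4.2]{AF} does not hold for arbitrary resolutions.
\end{rems}

\subsubsection*{Sketch of the proof}
We draw the required zero set, define the family near it, and extend without new zeros. There is one obstruction, which is removed by rotating the stable and unstable spaces along an arc of saddles. Multiplying by a positive function then makes the perturbation small.

\subsection{Hyperbolic linear maps}
Let $\mathcal H_j$ be the set of hyperbolic linear maps of $V\cong\real^n$ of index $j$, and set $M_j=\diag(-I_j,I_{n-j})$.

\begin{lemma}\label{lem:loop}
\mbox{}
\begin{enumerate}
\item $\mathcal H_j$ is path connected.
\item If $n\ge3$ and $0<j<n$, every loop based at $M_j$ in the space of continuous maps $S^{n-1}\to V\smallsetminus\{0\}$ is homotopic to a loop in $\mathcal H_j$.
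\end{enumerate}
\end{lemma}
\begin{proof}
(1) A line segment in $\mathcal H_j$ joins $M$ to the involution equal to $-I$ on the stable space of $M$ and to $I$ on the unstable space. These involutions form one conjugacy class of the connected group $\mathrm{GL}^+(n)$.

(2) Composing with $M_j$, consider a loop of self-maps of $S^{n-1}$ based at the identity. Since $S^{n-1}$ is simply connected, the loop can be deformed to a loop of maps fixing a base point. Such loops are classified by $\pi_n(S^{n-1})$. This group is generated by the Hopf map or its suspension, so the homomorphism $J:\pi_1(\mathrm{SO}(n-1))\to\pi_n(S^{n-1})$ is onto~\cite{Whitehead}. Thus the original loop is homotopic to a loop in $\mathrm{SO}(n)M_j$.

Let $R_\theta$ be rotation through $\theta$ in the plane of the first and last coordinates. The group $\pi_1(\mathrm{SO}(n))=\intg_2$ is generated by $R_{2\theta}$, $0\le\theta\le\pi$, and $R_{2\theta}M_j=R_\theta M_jR_\theta^{-1}\in\mathcal H_j$.
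\end{proof}

\subsection{Proof of Theorem~\ref{thm:flex}}
We first construct a minimal model $g$ satisfying (3) in an arbitrary admissible box $W=D\times[-\rho,\rho]$.

\emph{Step 1: the zero set.}
Put $b_i=\max(q_i,0)$ and $d_i=\max(-q_i,0)$. At distinct interior points, place $b_i$ births of type $i$ on the level $\lambda=-\rho/2$ and $d_i$ deaths of type $i$ on the level $\lambda=\rho/2$. Near such a point $(x_0,\lambda_0)$, define
\[
g=\big(\pm(\lambda-\lambda_0)-y_1^2,\,-y_2,\dots,-y_{i+1},\,y_{i+2},\dots,y_n\big),\qquad y=x-x_0 .
\]
Near $\partial W$, set $g=f$.

There are now $N_j^-+b_j+b_{j-1}$ short arcs of index $j$ to be continued to the right, and $N_j^++d_j+d_{j-1}$ to be continued to the left. These numbers are equal by~\eqref{eq:mu}. (For $j=n$ this uses $q_n=0$, which holds because both sums $\sum(-1)^jN_j^\pm$ equal the Brouwer degree of $f(\cdot,\lambda)$ on $D$.) Match the arcs, pairing $\min(N_j^-,N_j^+)$ arcs at $\lambda=-\rho$ with arcs at $\lambda=\rho$. Join matched arcs by smooth graphs $\lambda\mapsto x(\lambda)\in\operatorname{int}D$. By general position, we may assume that the union is a properly embedded $1$-manifold $L\subset W$.

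Along a graph of index $j$, use Lemma~\ref{lem:loop}(1) to choose a smooth path $M(\lambda)\in\mathcal H_j$ that agrees with $D_xg$ near the two ends. Define $g=M(\lambda)(x-x(\lambda))$ near the graph, and patch to the earlier definitions with a cut-off in $\lambda$. The maps being patched have the same value and the same $x$-derivative on the graph. So $g$ is defined on a neighbourhood of $\partial W\cup L$, its zero set there is $L$, and its zeros are hyperbolic apart from the $\mu(f)$ saddle-nodes.

\emph{Step 2: the extension.}
By hypothesis, some graph has index $j$ with $0<j<n$. We may assume that $x(\lambda)$ is constant and $M(\lambda)=M_j$ on a closed interval $I$ inside this graph. Let $N$ be a thin closed tubular neighbourhood of $L$, whose part over this segment is $D'\times I$ with $D'$ a ball. Set
\[
X=\overline{W\smallsetminus N},\qquad \Sigma=\partial D'\times I,\qquad Y=\overline{\partial X\smallsetminus\Sigma}.
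\]
The compact $(n+1)$-manifold $X$ is simply connected, since $L$ has codimension $n\ge3$. As $\Sigma$ is connected, $H_0(X,\Sigma)=H_1(X,\Sigma)=0$ with any coefficients. Lefschetz duality~\cite[Thm.~3.43]{Hatcher} gives
\[
H^{n+1}(X,Y)=H^n(X,Y)=0 .
\]
The obstructions to extending $g|Y$ to a map $X\to V\smallsetminus\{0\}$ lie in the groups $H^{p+1}(X,Y;\pi_p(S^{n-1}))$~\cite[\S4.3]{Hatcher}, and all of these vanish. Let $g'$ be a continuous extension.

The restriction $g'|\Sigma$ is a loop of maps $\partial D'\to V\smallsetminus\{0\}$ based at $M_j$. By Lemma~\ref{lem:loop}(2), it is homotopic to a smooth loop in $\mathcal H_j$ that is constant near its ends. Redefine $M(\lambda)$ on $I$ to be this loop. This changes neither $L$, nor the indices, nor $g|Y$. Now $g|\partial X$ is homotopic to $g'|\partial X$, so it extends over $X$ without zeros. Using a collar and smoothing, we may take the extension to be smooth and equal to $g$ near $\partial X$.

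The result is a minimal model with $\sum_j\min(N_j^-,N_j^+)$ crossing curves. No resolution has more, since the index is constant on a crossing curve.

\emph{Step 3: the estimates.}
Carry out Steps 1 and 2 in an admissible box $W'$ inside the ball $\|z\|<\eps$, choosing its $\lambda$-interval so short that $W'$ contains all zeros of $f|W$ over that interval. Extend $g$ by $f$. Let $\chi$ be a bump function with values in $[0,1]$, equal to $1$ for $\|z\|\le\eps$ and to $0$ for $\|z\|\ge2\eps$, with $\|D^r\chi\|=O(\eps^{-r})$. For $0<\sigma<1$, define
\[
\hat f=\big(1-(1-\sigma)\chi\big)\,g .
\]
Multiplication by a positive function preserves zeros, indices and saddle-nodes. So $\hat f$ is a minimal model satisfying (1) and (3). Since $\chi=1$ on the support of $g-f$,
\[
\hat f-f=-(1-\sigma)\chi f+\sigma(g-f).
\]
Because $f$ and $Df$ vanish at the origin, $\|\chi f\|_{W,1}=O(\eps)$ and $\|\chi f\|_{W,2}=O(1)$. Choosing $\sigma$ with $\sigma\|g-f\|_{W,2}\le\eps$ gives (2). \qed

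\section{Folds of quadratic equivariants}\label{sec:folds}

In this section $f\in\mathcal V$ need not be tame. Write
\begin{equation}\label{eq:taylor}
f(x,\lambda)=\lambda x-Q(x)+f_3(x,\lambda)+O(\|z\|^4),
\end{equation}
where $f_3$ is homogeneous of degree $3$ in $(x,\lambda)$. We assume that the quadratic equivariant $Q$ is a non-zero gradient vector field. As there are no linear invariants, $\tr DQ_x=0$ for all $x$. Set $\Phi(y)=y-Q(y)$. Each zero $u$ of $\Phi$ gives a ray $x=\lambda u$ of solutions of the quadratic truncation.

\subsection{Folds}
\begin{Def}
A zero $u$ of $\Phi$ is a \emph{fold of type $i$} if the symmetric map $D\Phi_u$ has $i$ negative eigenvalues and a $1$-dimensional kernel $\real h$, and $\langle h,Q(h)\rangle\ne0$. We let $h_u$ be the unit vector in the kernel with $\langle h_u,Q(h_u)\rangle>0$, and define
\[
\theta(u)=\langle h_u,f_3(u,1)\rangle .
\]
A $G$-orbit of folds \emph{detects} the linear map $A:V\to V$ if $\langle h_u,Au\rangle\ne0$ for some $u$ in the orbit.
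\end{Def}

Clearly $h_{\gamma u}=\gamma h_u$ for $\gamma\in G$. Since $D\Phi_u(u)=-u$, we have $\langle h_u,u\rangle=0$.

\begin{lemma}\label{lem:local}
Let $u$ be a fold of type $i$ and $U$ a sufficiently small closed ball about $u$.
\begin{enumerate}
\item There is a $C^1$-neighbourhood $\mathcal U$ of $\Phi|U$ such that no $F\in\mathcal U$ vanishes on $\partial U$, and such that $DF$ has exactly $i$ eigenvalues with negative real part wherever it is singular.
\item Let $F_\tau=\Phi+\tau\Psi+O(\tau^2)$ be smooth in $(y,\tau)$ and let $\tau>0$ be small. If $\langle h_u,\Psi(u)\rangle<0$, then $F_\tau$ has no zeros in $U$. If $\langle h_u,\Psi(u)\rangle>0$, it has exactly two, both non-singular.
\end{enumerate}
\end{lemma}
\begin{proof}
With $y=u+\sigma h_u+\cdots$, Liapunov--Schmidt reduction turns $F_\tau=0$ into
\[
\tau\langle h_u,\Psi(u)\rangle-\sigma^2\langle h_u,Q(h_u)\rangle+O(|\sigma|^3+|\sigma\tau|+\tau^2)=0 .
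\]
This proves (2) and shows that $u$ is an isolated zero of $\Phi$. Statement (1) follows by continuity of the eigenvalues.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $\mathcal O$ be an orbit of folds. If $\mathcal O$ detects $A$, then $\langle h_u,Au\rangle$ takes both signs on $\mathcal O$. If $b\in V$ is non-zero, then $\langle h_u,b\rangle$ takes both signs on $\mathcal O$.
\end{lemma}
\begin{proof}
By absolute irreducibility, the mean of $\gamma^{-1}A\gamma$ over $G$ is $(\tr A/n)I$. So the first function has mean $(\tr A/n)\langle h_u,u\rangle=0$. The second has mean zero because $V^G=0$, and it is not identically zero because the vectors $\gamma h_u$ span $V$.
\end{proof}

\subsection{A criterion for unavoidable saddle-nodes}
Call a family $g$ \emph{regular on $W$} if every zero in $W$ at which $D_xg$ is singular is a saddle-node. Resolutions are regular. So are generic non-equivariant families, since Hopf bifurcations are now allowed.

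\begin{thm}\label{thm:crit}
Let $\mathcal F_+$ and $\mathcal F_-$ be finite $G$-invariant sets of folds, all of the same type $i$, with $\theta>0$ on $\mathcal F_+$ and $\theta<0$ on $\mathcal F_-$. Suppose that every non-zero linear map of trace zero is detected by at least $N$ orbits in $\mathcal F_+$ and by at least $N$ orbits in $\mathcal F_-$.

Then for every compact neighbourhood $W$ of the origin there is $\eps>0$ such that every $g$ that is regular on $W$ and satisfies $\|g-f\|_{W,2}<\eps$ has at least $N$ births and at least $N$ deaths of type $i$ in $W$.
\end{thm}

\begin{proof}
Let $g_\nu$ be regular on $W$, with $\|g_\nu-f\|_{W,2}\to0$. It suffices to prove the conclusion for all large $\nu$ in some subsequence.

\emph{Step 1: the centre and scale of the perturbation.}
By~\eqref{eq:taylor}, the map $z\mapsto(\partial_\lambda f(z),\frac1n\tr D_xf(z))$ equals $z+O(\|z\|^2)$. The corresponding maps for $g_\nu$ converge to it in $C^1$. Hence there are points $z_\nu=(x_\nu,\lambda_\nu)\to0$ with
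\[
\partial_\lambda g_\nu(z_\nu)=0,\qquad \tr D_xg_\nu(z_\nu)=0 .
\]
Set $A_\nu=D_xg_\nu(z_\nu)$, $b_\nu=g_\nu(z_\nu)$ and $\eps_\nu=\|A_\nu\|+\|b_\nu\|^{1/2}$. Then $\eps_\nu\to0$. Also $\eps_\nu>0$, since otherwise $z_\nu$ would be a singular zero that is not a saddle-node. Passing to a subsequence, we may assume
\[
A_\nu/\eps_\nu\to A,\qquad b_\nu/\eps_\nu^2\to b,\qquad \tr A=0,\qquad (A,b)\ne(0,0).
\]
Write
\[
g_\nu(z_\nu+z)=b_\nu+A_\nu x+\lambda x-Q(x)+E_\nu(z).
\]
The remainder and its first derivative vanish at $z=0$, and for small $z$
\begin{equation}\label{eq:rem}
\|D^2E_\nu(z)\|\le C\big(\|g_\nu-f\|_{W,2}+\|z_\nu\|+\|z\|\big).
\end{equation}
For $\tau>0$ define
\begin{align*}
F_{\nu,\tau}(y)&=\tau^{-2}g_\nu(x_\nu+\tau y,\lambda_\nu+\tau)\\
&=\Phi(y)+\tau^{-1}A_\nu y+\tau^{-2}b_\nu+\tau^{-2}E_\nu(\tau y,\tau).
\end{align*}

\emph{Step 2: cones about the folds.}
For $u\in\mathcal F_+\cup\mathcal F_-$, choose pairwise disjoint balls $U_u$ and neighbourhoods $\mathcal U_u$ as in Lemma~\ref{lem:local}. Let $R>1$ be large and $\tau_0>0$ be small, both independent of $\nu$. By~\eqref{eq:rem}, on these balls
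\[
\|F_{\nu,\tau}-\Phi\|_{C^1}\le C'(R^{-1}+\tau_0)+o(1)\qquad(\nu\to\infty),
\]
uniformly for $R\eps_\nu\le\tau\le\tau_0$. So we may assume $F_{\nu,\tau}\in\mathcal U_u$ throughout this range. The truncated cones
\[
K_u=\{z_\nu+(\tau y,\tau)\mid y\in U_u,\ R\eps_\nu\le\tau\le\tau_0\}\subset W
\]
are pairwise disjoint. By Lemma~\ref{lem:local}(1), $g_\nu$ has no zeros on their sides, and every saddle-node in $K_u$ has type $i$.

\emph{Step 3: the two ends of a cone.}
As $\nu\to\infty$ we have, in $C^1$,
\begin{align*}
F_{\nu,\tau_0}(y)&\to\tau_0^{-2}f(\tau_0y,\tau_0)=\Phi(y)+\tau_0f_3(y,1)+O(\tau_0^2),\\
F_{\nu,R\eps_\nu}(y)&\to\Phi(y)+R^{-1}Ay+R^{-2}b .
\end{align*}
Put $\varphi(u)=\langle h_u,Au\rangle$ if $A\ne0$, and $\varphi(u)=\langle h_u,b\rangle$ if $A=0$. Apply Lemma~\ref{lem:local}(2) to the two limits, with $\tau_0$ small and $R$ large, and then take $\nu$ large. On the end $\tau=\tau_0$ of $K_u$, the family $g_\nu$ has two non-singular zeros if $\theta(u)>0$ and no zeros if $\theta(u)<0$. On the end $\tau=R\eps_\nu$, it has two non-singular zeros if $\varphi(u)>0$ and no zeros if $\varphi(u)<0$.

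The number of zeros in a slice of $K_u$ changes only at saddle-nodes. Therefore $K_u$ contains a death of type $i$ if $\theta(u)<0<\varphi(u)$, and a birth of type $i$ if $\varphi(u)<0<\theta(u)$. By the hypothesis and Lemma~\ref{lem:mean}, each case occurs for at least $N$ folds $u$.
\end{proof}

\begin{rem}
If $\theta(u)<0$, then $f$ has no forward branch tangent to the ray $x=\lambda u$. The equilibria of $g_\nu$ that die in $K_u$ are produced by the symmetry breaking, and nothing in the branching pattern of $f$ records them.
\end{rem}

\section{Forced symmetry breaking on $\sk_k\boxtimes\sk_k$}\label{sec:tensor}

\subsection{The equivariants and the statement of the main theorem}
Let $G=S_k\times S_k$ act by row and column permutations on the space $M(k,k)$ of real $k\times k$ matrices. Then $\sk_k\boxtimes\sk_k$ is the subspace $V$ of matrices with zero row and column sums. Let $\Pi$ be the orthogonal projection on $V$, let $\circ$ be the entrywise product, and let $\one$ and $\bJ$ be the all-ones vector and matrix.

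The $S_k$-invariant multilinear forms on $\real^k$ are spanned by forms indexed by the set partitions of the arguments. Those with a singleton block vanish on $\sk_k$. With three arguments one partition remains. With four arguments there remain the one-block partition and the three pairings. Invariant forms on $V$ are spanned by products of a row form and a column form. It follows that the quadratic equivariants are the multiples of the gradient vector field
\[
Q(x)=\Pi(x\circ x),
\]
and that the cubic equivariants are spanned by
\begin{equation}\label{eq:cubics}
\Pi(x\circ x\circ x),\quad \Pi(\Delta(xx^T)\,x),\quad \Pi(x\,\Delta(x^Tx)),\quad \|x\|^2x,\quad xx^Tx,
\end{equation}
where $\Delta$ denotes the diagonal part of a matrix.

For $f\in\mathcal V$, let $a(f)$ and $c(f)$ be the coefficients of $Q(x)$ and $xx^Tx$ in the Taylor series of $f(\cdot,0)$. The proof below shows that, for the values of $k$ considered, $xx^Tx$ is not in the span of the other four maps. So $c(f)$ is well defined, and $a(f)c(f)\ne0$ is an open and dense condition.

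\begin{thm}\label{thm:rigid}
For every $\eta>0$ there is $k_0$ such that for each even $k\ge k_0$ there is an integer $i$ with the following property. Let $f\in\mathcal V$ satisfy $a(f)c(f)\ne0$, and let $W$ be a compact neighbourhood of the origin. Then there is $\eps>0$ such that
\begin{enumerate}
\item Every $g$ that is regular on $W$ and satisfies $\|g-f\|_{W,2}<\eps$ has at least $2^{(1-\eta)k^2}$ births and at least $2^{(1-\eta)k^2}$ deaths of type $i$ in $W$.
\item If $f$ is tame and $W$ is admissible, every resolution $g$ with $\|g-f\|_{W,2}<\eps$ has at least $\mu(f)+2\cdot2^{(1-\eta)k^2}$ saddle-nodes.
\end{enumerate}
\end{thm}

\subsubsection*{Sketch of the proof}
A $\pm1$ matrix with constant row and column sums $m$ gives a zero of $\Phi$, which is degenerate when $m$ is a repeated singular value. We build such matrices as sums $\bB+\bE+\bZ$ with disjoint supports. The band matrix $\bB$ makes $m$ a double singular value. The rank one block $\bE$ fixes the sign of $\theta$. The matrix $\bZ$ fills almost all the entries and is random. It provides both the number of folds and the detection property required in Theorem~\ref{thm:crit}.

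\subsection{Folds from sign matrices}
For $v\in\real^k$ and $x\in M(k,k)$, define
\[
\Theta_v(x)=\tr\big(\diag(v)\,[(xx^T)^2+(x^Tx)^2]\big).
\]

\begin{lemma}\label{lem:sign}
Let $\bS\in M(k,k)$ have entries $\pm1$, and let $m>0$ and $v\in\real^k$ satisfy
\begin{enumerate}
\item[(a)] $\bS\one=\bS^T\one=m\one$, $\ \bS v=\bS^Tv=-mv$, and $\sum v_i^3>0$.
\item[(b)] Counting multiplicities, exactly two singular values of $\bS$ equal $m$, and exactly one exceeds $m$.
\end{enumerate}
Set $\kappa=m/k$ and
\[
\bS_0=\bS-\kappa\bJ,\qquad u=-\bS_0/(2\kappa),\qquad h=[\bS_{ij}(v_i+v_j)].
\]
Then $u$ is a fold of type $\frac12k(k-m)-2$, and $h_u=-h/\|h\|$. If $a(f)=-1$, then $\theta(u)$ is a positive multiple of $c(f)\,\Theta_v(\bS_0)$.
\end{lemma}
\begin{proof}
We have $u\in V$ and $u_{ij}=\frac12-\bS_{ij}/(2\kappa)$. So $u\circ u-u$ is a multiple of $\bJ$, and $Q(u)=u$. For $y\in V$,
\[
\langle y,D\Phi_u\,y\rangle=\sum(1-2u_{ij})y_{ij}^2=\kappa^{-1}\Omega(y),\qquad\text{where } \Omega(y)=\sum\bS_{ij}y_{ij}^2 .
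\]
On $M(k,k)$ the form $\Omega$ is non-degenerate, with $\frac12k(k-m)$ negative squares. The $\Omega$-orthogonal complement of $V$ is
\[
V'=\{[\bS_{ij}(\alpha_i+\beta_j)]\mid\alpha,\beta\in\real^k\}.
\]
In terms of $(\alpha,\beta)$, the restriction of $\Omega$ to $V'$ is $m\|\alpha\|^2+m\|\beta\|^2+2\alpha^T\bS\beta$. Its eigenvalues are $m\pm\sigma$, where $\sigma$ runs over the singular values of $\bS$. By (a) and (b), there is one negative eigenvalue, and the null space is spanned by $(\one,-\one)$ and $(v,v)$. The first of these vectors represents the zero matrix and the second represents $h$.

Hence $V\cap V'=\real h$, and this is the kernel of $D\Phi_u$. For any non-degenerate form, the number of negative squares is the sum of the numbers on a subspace and on its orthogonal complement, plus the dimension of their intersection. So $\Omega|V$ has $\frac12k(k-m)-2$ negative squares. By (a),
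\[
\langle h,Q(h)\rangle=\sum\bS_{ij}(v_i+v_j)^3=2m\sum v_i^3-6m\sum v_i^3<0 .
\]
Thus $u$ is a fold of the stated type and $h_u=-h/\|h\|$.

The matrix $u$ takes two values, and all its rows and columns have the same norm. So the first four maps in~\eqref{eq:cubics} send $u$ to a multiple of $u$, as does the term of $f_3$ proportional to $\lambda Q(x)$. Since $h\perp u$,
\[
\theta(u)=c(f)\langle h_u,uu^Tu\rangle=\frac{c(f)}{(2\kappa)^3\|h\|}\,\langle h,\bS_0\bS_0^T\bS_0\rangle .
\]
Finally, $h=\diag(v)\bS+\bS\diag(v)$ and $\bS_0\bJ=\bJ\bS_0=0$, so the last inner product is $\Theta_v(\bS_0)$.
\end{proof}

\subsection{A band matrix with a double singular value}
Fix $0<\delta\le10^{-4}$ and an even integer $r\ge2$. From now on $k$ is even and large, depending on $\delta$ and $r$. Write
\[
k/2=3\ell+e,\quad e\in\{3,4,5\},\qquad s=3[\delta^2\ell/3],\qquad m=6s .
\]
Group the rows, and likewise the columns, into $k/2$ consecutive pairs. This divides a matrix into $2\times2$ \emph{cells}. Index the pairs, in order, by three copies $I_1,I_2,I_3$ of $\intg_\ell$ and one copy $I_0$ of $\intg_e$. Let $v\in\real^k$ take the values $2,-1,-1,0$ on the pairs in $I_1,I_2,I_3,I_0$ respectively. Then $v\perp\one$ and $\sum v_i^3>0$. Let $\mathcal P$ be the plane spanned by $\one$ and $v$.

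Let $P$ be the cyclic shift of $\real^\ell$, and put $C=I+P+\dots+P^{s-1}$ and $X=I+P^s$. On $I_1\cup I_2\cup I_3$ define
\[
B_0=\Lambda\,\diag(C,C,C),\qquad
\Lambda=\begin{pmatrix}-I&X&X\\X^T&I&0\\X^T&0&I\end{pmatrix}.
\]
The entries of $B_0$ lie in $\{0,\pm1\}$. There are $11s\ell$ non-zero entries, each within cyclic distance $2s$ of the diagonal of its block.

Extend $B_0$ by zero rows and columns indexed by $I_0$, and modify it as follows. Let $T_j$ consist of the three copies of $j\in\intg_\ell$, let $T_j'=T_{j+[\ell/2]}$, and let $Y_j=\{j,j+1,j+2\}\subset I_0$. For $1\le j\le es/3$, put $-1$ in the positions $T_j\times T_j'$, and $+1$ in the positions $T_j\times Y_j$ and $Y_j\times T_j'$. These positions are distinct and were previously zero, and there are at most $45s$ of them. Call the result $B_1$. Let $\bB\in M(k,k)$ be obtained by filling each cell with four copies of the corresponding entry of $B_1$.

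\begin{lemma}\label{lem:band}
We have $\bB\one=\bB^T\one=m\one$ and $\bB v=\bB^Tv=-mv$. There is $\omega=\omega(\delta)>0$ such that $\|\bB|\mathcal P^\perp\|\le(1-\omega)m$ for large $k$.
\end{lemma}
\begin{proof}
On vectors constant on each of $I_1,I_2,I_3$, both $B_0$ and $B_0^T$ act as
\[
s\begin{pmatrix}-1&2&2\\2&1&0\\2&0&1\end{pmatrix}.
\]
The eigenvectors are $(1,1,1)$, $(2,-1,-1)$, $(0,1,-1)$, with eigenvalues $3s$, $-3s$, $s$.

The values of $v$ sum to zero on each of $T_j$, $T_j'$ and $Y_j$. So the modification does not change the inner product of any row or column with $v$. It does not change the sum of any row or column outside $I_0$. Each element of $I_0$ lies in $s$ of the sets $Y_j$, so its row and its column have sum $3s$. Passing to $\bB$ doubles the eigenvalues, and the first statement follows.

Squaring $\Lambda$ gives $\|\Lambda\|^2=1+2\|X\|^2=9$. On vectors of mean zero, the normal matrix $C$ has eigenvalues of modulus
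\[
|\sin(\pi js/\ell)|/\sin(\pi j/\ell),\qquad1\le j\le\ell/2 .
\]
This is at most $s/2$ if $j\ge\ell/s$. For each of the boundedly many remaining $j$, its ratio to $s$ tends to $|\sin(\pi j\delta^2)|/(\pi j\delta^2)<1$. Hence, for some $\omega>0$, the third largest singular value of $B_0$ is at most $3s(1-2\omega)$.

The modification has norm at most $\sqrt{45s}=o(s)$. So for large $k$ the third singular value of $\bB$ is at most $(1-\omega)m$. Both $\bB$ and $\bB^T$ preserve $\mathcal P$, and $\bB$ has two singular values equal to $m$ there. This proves the second statement.
\end{proof}

\subsection{Completion to a sign matrix}
Let $p=[\delta\ell]$ and $\bK=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Consider the $p\times p$ square of cells with row index in $(\ell/4,\ell/4+p]$ and column index in $(3\ell/4,3\ell/4+p]$. Let $\bE^+$ have $\bK$ in each cell of this square in the block $I_1\times I_1$, and zeros elsewhere. Define $\bE^-$ in the same way using $I_2\times I_2$. These matrices have rank one and norm $2p$, and their supports are disjoint from that of $\bB$.

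Fix $\bE\in\{\bE^+,\bE^-\}$ and call a cell \emph{free} if $\bB+\bE$ vanishes on it. The four cells with row index $[\ell/2]$ in $I_1$ or $I_2$, and column index $[\ell/4]$ in $I_1$ or $I_2$, are free. We call them \emph{reserved}.

Partition the free entries into \emph{tiles} as follows. A \emph{large tile} is a square of the standard $r\times r$ grid that consists of free unreserved cells and lies in a single block $I_a\times I_b$. Every other free cell is a tile by itself. The grid squares that are not large tiles meet one of the bands of $B_0$, the support of $\bE$, or a further set of $O(k)$ entries. So for large $k$ the large tiles cover at least $(1-C_0\delta^2)k^2$ entries, where $C_0$ is an absolute constant.

A \emph{filling} is a matrix $\bZ$ that vanishes off the free cells and whose restriction to each tile is a $\pm1$ matrix with zero row and column sums. On a single cell the choices are $\pm\bK$. For every filling,
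\[
\bS=\bB+\bE+\bZ
\]
has entries $\pm1$. Write $\|x\|_4=(\tr(xx^T)^2)^{1/4}$ for the Schatten $4$-norm, and call a filling \emph{good} if $\|\bZ\|_4^4\le32rk^3$.

\begin{lemma}\label{lem:fill}
At least $7/8$ of the fillings are good. Given $\eta>0$, we can choose $\delta$ and $r$ so that there are at least $2^{(1-\eta/2)k^2}$ fillings for all large even $k$.
\end{lemma}
\begin{proof}
Choose $\bZ$ uniformly at random. Its distribution is unchanged by negating any one tile. In the sum
\[
\|\bZ\|_4^4=\sum\bZ_{ij}\bZ_{i'j}\bZ_{i'j'}\bZ_{ij'},
\]
a term with $|i-i'|\ge r$ and $|j-j'|\ge r$ either vanishes or involves four different tiles, so it has mean zero. There are at most $4rk^3$ other terms. Markov's inequality gives the first statement.

The $\pm1$ matrices of size $r/2$ have at most $(r/2+1)^r$ possible lists of row and column sums. So at least $2^{r^2/4}(r/2+1)^{-r}$ of them share the same list. For any four matrices $M_1,\dots,M_4$ with this list, $\left(\begin{smallmatrix}M_1&-M_2\\-M_3&M_4\end{smallmatrix}\right)$ has zero row and column sums. Thus a large tile can be filled in at least $2^{r^2}(r/2+1)^{-4r}$ ways. Take $r$ large and $\delta$ small.
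\end{proof}

\begin{prop}\label{prop:good}
If $k$ is large and $\bZ$ is good, then $\bS$ satisfies the hypotheses of Lemma~\ref{lem:sign}. Moreover, $\Theta_v(\bS_0)>0$ if $\bE=\bE^+$, and $\Theta_v(\bS_0)<0$ if $\bE=\bE^-$.
\end{prop}
\begin{proof}
The vector $v$ is constant on the rows of each tile and on the columns of each tile. So $\bZ$, $\bE$ and their transposes annihilate $\mathcal P$, and (a) follows from Lemma~\ref{lem:band}.

Since $\|\bZ\|\le\|\bZ\|_4=o(k)$, the restriction of $\bB+\bZ$ to $\mathcal P^\perp$ has norm less than $m$. Adding $\bE$, which has rank one and norm $2p>2m$, produces one singular value greater than $m$ and leaves all the others less than $m$. On $\mathcal P$ there are two singular values equal to $m$. This proves (b).

Write $\bS_0=\bE+\bF$, where $\bF=(\bB-\kappa\bJ)+\bZ$. Subtracting $\kappa\bJ$ from $\bB$ replaces one singular value by zero. As $\|\bB\|=m$ and $\bB$ has at most $4(11s\ell+45s)$ non-zero entries,
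\[
\|\bB-\kappa\bJ\|_4^4\le m^2\cdot4(11s\ell+45s)\le(1584+o(1))\,\delta^6\ell^4 .
\]
Hence $\|\bF\|_4\le8\delta^{3/2}\ell\le8\sqrt\delta\,\|\bE\|_4$ for large $k$. Since $|v_i|\le2$, H\"older's inequality for Schatten norms gives
\begin{align*}
|\Theta_v(\bS_0)-\Theta_v(\bE)|&\le4\big((\|\bE\|_4+\|\bF\|_4)^4-\|\bE\|_4^4\big)\\
&\le4(1.08^4-1)\|\bE\|_4^4<2\|\bE\|_4^4 .
\end{align*}
The result follows, because $\Theta_v(\bE^+)=4\|\bE^+\|_4^4$ and $\Theta_v(\bE^-)=-2\|\bE^-\|_4^4$.
\end{proof}

\subsection{Detecting linear maps}
Regard $\sk_k\otimes\sk_k$ as the space of matrices with zero row and column sums, with $S_k$ acting by conjugation. For $k\ge4$ it is the sum of four distinct absolutely irreducible representations,
\[
\sk_k\otimes\sk_k=\mathfrak t\oplus\sk_k\oplus\mathfrak x\oplus\mathfrak y,
\]
corresponding to the partitions $(k)$, $(k-1,1)$, $(k-2,2)$, $(k-2,1,1)$~\cite[Lecture~4]{FH}. Here $\mathfrak x$ consists of the symmetric matrices with zero diagonal, and $\mathfrak y$ of the skew matrices. The $\mathfrak t$-component of a matrix is non-zero if its trace is non-zero, and the $\sk_k$-component is non-zero if its diagonal is not constant.

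Collecting the two row factors and the two column factors, we see that
\[
V\otimes V=(\sk_k\otimes\sk_k)\boxtimes(\sk_k\otimes\sk_k)
\]
is the sum of $16$ pairwise non-isomorphic irreducible representations of $G$. The trivial one corresponds to the multiples of $I_V$.

\begin{lemma}\label{lem:detect}
Let $\mathcal R$ be one of the $15$ non-trivial summands of $V\otimes V$. For at least $1/4$ of the fillings, $h\otimes u$ has a non-zero component in $\mathcal R$, where $h$ and $u$ are defined from $\bS$ as in Lemma~\ref{lem:sign}.
\end{lemma}
\begin{proof}
The entrywise product is a $G$-map $V\otimes V\to M(k,k)$, and it sends $h\otimes u$ to
\[
h\circ u=\tfrac12h-\tfrac1{2\kappa}\,v\one^T-\tfrac1{2\kappa}\,\one v^T .
\]
The three terms are non-zero and lie in $\sk_k\boxtimes\sk_k$, $\sk_k\boxtimes\mathfrak t$ and $\mathfrak t\boxtimes\sk_k$. This settles these three summands, for every filling.

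For the other twelve, choose two reserved cells and fix the filling elsewhere. The two cells contain $\sigma\bK_1$ and $\sigma'\bK_2$, where $\sigma,\sigma'\in\{\pm1\}$,
\[
\bK_1=\alpha\otimes\beta,\qquad\bK_2=\alpha'\otimes\beta',
\]
and each of $\alpha,\alpha',\beta,\beta'$ is the difference of the two basis vectors in a pair. Let $\gamma,\gamma'$ be the values of $v_i+v_j$ on the two cells. As a function of $(\sigma,\sigma')$, the tensor $h\otimes u$ is a combination of $1,\sigma,\sigma',\sigma\sigma'$. The coefficient of $\sigma\sigma'$ is $-\Xi/(2\kappa)$, where
\[
\Xi=\gamma\,(\alpha\otimes\alpha')\boxtimes(\beta\otimes\beta')+\gamma'\,(\alpha'\otimes\alpha)\boxtimes(\beta'\otimes\beta).
\]
If $\Xi$ has a non-zero component in $\mathcal R$, then so has $h\otimes u$ for at least one of the four choices of signs. It remains to choose the cells.

If $\alpha,\alpha'$ come from different pairs, then $\alpha\otimes\alpha'=\xi+\zeta$ and $\alpha'\otimes\alpha=\xi-\zeta$, with $\xi\in\mathfrak x$ and $\zeta\in\mathfrak y$ both non-zero. Take the reserved cells in $I_1\times I_1$ and $I_2\times I_1$. Then $\beta=\beta'$ and $(\gamma,\gamma')=(4,1)$, so
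\[
\Xi=(5\xi+3\zeta)\boxtimes(\beta\otimes\beta).
\]
The matrix $\beta\otimes\beta$ has non-zero trace and non-constant diagonal. This settles the four summands with first factor $\mathfrak x$ or $\mathfrak y$ and second factor $\mathfrak t$ or $\sk_k$. The cells in $I_1\times I_1$ and $I_1\times I_2$ settle the four transposed summands.

Finally, take the cells in $I_1\times I_1$ and $I_2\times I_2$, so that $(\gamma,\gamma')=(4,-2)$. Writing $\beta\otimes\beta'=\xi'+\zeta'$ in the same way,
\[
\Xi=2(\xi\boxtimes\xi'+\zeta\boxtimes\zeta')+6(\xi\boxtimes\zeta'+\zeta\boxtimes\xi').
\]
This settles the remaining four.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}
After rescaling $x$, we may assume $a(f)=-1$. Choose $\delta$ and $r$ by Lemma~\ref{lem:fill}, and let $k$ be even and large. Let $\mathcal F(\bE^\pm)$ be the union of the $G$-orbits of the points $u$ obtained from the good fillings for $\bE^\pm$. By Lemma~\ref{lem:sign} and Proposition~\ref{prop:good}, these sets consist of folds, all of the same type
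\[
i=\tfrac12k(k-m)-2 .
\]
Since $c(f)\ne0$, the function $\theta$ is positive on one of the two sets and negative on the other.

Let $A\ne0$ have trace zero. Regarded as an element of $V\otimes V$, it has a non-zero component in some non-trivial summand $\mathcal R$. Suppose that $h\otimes u$ also has a non-zero component in $\mathcal R$. The summands are pairwise non-isomorphic, so the span of the $G$-orbit of $h\otimes u$ contains $\mathcal R$. Hence $A$ is not orthogonal to this orbit, which says that the orbit of $u$ detects $A$.

By Lemmas~\ref{lem:fill} and~\ref{lem:detect}, at least $1/8$ of the fillings are good and have this property. Different fillings give different points $u$, and an orbit has at most $(k!)^2$ points. So in each of $\mathcal F(\bE^\pm)$ the number of orbits detecting $A$ is at least
\[
\frac{2^{(1-\eta/2)k^2}}{8\,(k!)^2}\ge2^{(1-\eta)k^2}
\]
for large $k$. Statement (1) now follows from Theorem~\ref{thm:crit}, and (2) follows from (1) and~\eqref{eq:count}. \qed

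\section{Concluding comments}

The number $\mu(f)$ is the exact cost of resolving a bifurcation when the perturbation is only required to be $C^1$-small, and it depends only on the signed indexed branching pattern. When symmetry is broken by a small change in the parameters of a smooth model, the perturbation is $C^2$-small, and the algebra of the quadratic terms matters as well. The distinction is not visible for $\sk_k$, where all solutions of $Q(u)=u$ are non-degenerate.

For $\sk_k\boxtimes\sk_k$ with $k$ even, Theorem~\ref{thm:rigid}(1) also gives an absolute lower bound on the complexity, valid even if Hopf bifurcations are permitted. In an approximately symmetric gradient system, creating one local minimum through this bifurcation takes at least $2^{(1-o(1))k^2}$ saddle-nodes, compared with fewer than $2^{k-1}$ for the standard representation. We make no claim here about whether this bifurcation occurs for a particular loss function.

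Several questions remain open. The models of Theorem~\ref{thm:flex} need not be gradient, even if $f$ is. Whether $\mu(f)$ can always be attained by gradient families is a problem in Cerf theory~\cite{Cerf}. Theorem~\ref{thm:rigid} bounds the least number of saddle-nodes in the $C^2$ topology from below but does not determine it, and we have not tried to make $k_0$ small.

Finally, our construction does not cover $\sk_k\boxtimes\sk_d$ with $k\ne d$, or odd $k$. For odd $k$ a different source of folds would be needed. Indeed, if $\bS$ is a $\pm1$ matrix of odd size with row and column sums $m$, then $\bS\bS^T-m^2I\equiv\bJ-I$ modulo $2$. This matrix has corank one over $\intg_2$, so the singular value $|m|$ is simple.

\begin{thebibliography}{99}
\bibitem{AF} Y Arjevani and M Field. `Equivariant bifurcation, quadratic equivariants, and symmetry breaking for the standard representation of $S_n$', arXiv:2107.02422 (2021).
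\bibitem{Cerf} J Cerf. `La stratification naturelle des espaces de fonctions diff\'erentiables r\'eelles et le th\'eor\`eme de la pseudo-isotopie', \emph{Publ. Math. IH\'ES} {\bf 39} (1970), 5--173.
\bibitem{Field1989} M J Field. `Equivariant bifurcation theory and symmetry breaking', \emph{J. Dynamics and Diff. Eqns.} {\bf 1} (1989), 369--421.
\bibitem{Field2007} M J Field. \emph{Dynamics and Symmetry} (Imperial College Press, 2007).
\bibitem{FR} M J Field and R W Richardson. `Symmetry breaking and branching patterns in equivariant bifurcation theory II', \emph{Arch. Rational Mech. Anal.} {\bf 120} (1992), 147--190.
\bibitem{FGSBL} A Franci, M Golubitsky, I Stewart, A Bizyaeva and N E Leonard. `Breaking indecision in multi-agent multi-option dynamics', arXiv:2206.14893 (2022).
\bibitem{FH} W Fulton and J Harris. \emph{Representation Theory} (Graduate Texts in Mathematics 129, Springer-Verlag, 1991).
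\bibitem{GSS} M Golubitsky, I N Stewart and D G Schaeffer. \emph{Singularities and Groups in Bifurcation Theory, Vol.~II} (Springer-Verlag, 1988).
\bibitem{GZ} S M Gusein-Zade. `On a problem of B. Teissier', in \emph{Topics in Singularity Theory} (Amer. Math. Soc. Transl. Ser.~2, {\bf 180}, 1997).
\bibitem{Hatcher} A Hatcher. \emph{Algebraic Topology} (Cambridge University Press, 2002).
\bibitem{MW} J Mawhin and M Willem. \emph{Critical Point Theory and Hamiltonian Systems} (Springer-Verlag, 1989).
\bibitem{McKay} B D McKay. `The asymptotic numbers of regular tournaments, Eulerian digraphs and Eulerian oriented graphs', \emph{Combinatorica} {\bf 10} (1990), 367--377.
\bibitem{Whitehead} G W Whitehead. `On the homotopy groups of spheres and rotation groups', \emph{Ann. of Math.} {\bf 43} (1942), 634--640.
\end{thebibliography}

\end{document}
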